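# NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIFORM COMPRESSION OF MONTE CARLO MEANS UNDER A FIXED DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Introduction

For a fixed distribution $P$ and a uniformly bounded class $F$, Vapnik and Chervonenkis [1] determined when the means of the functions $f\in F$ converge uniformly to their expectations. One form of their criterion concerns the volume of a neighbourhood of the set of vectors $(f(x_1),\dots,f(x_l))$. The criterion is qualitative. It does not tell how many observations are needed to reproduce all the means with a prescribed accuracy, when the observations to be kept, and their weights, may be chosen.

Several sufficient conditions are known for this problem. They include finite dimension [2], small Kolmogorov widths in the uniform norm [3], and small discrepancy [4]. Volume estimates govern the discrepancy of the worst subset of a given system of vectors [5], and with repeated halving they have recently given optimal discretizations of $L_1$ norms [6]. For balls in reproducing kernel spaces, the sharp bound in terms of eigenvalues is known for weights of arbitrary sign [7]; the bounds known for positive weights are weaker [8], [9]. I know of no earlier condition that is both necessary and sufficient for a general class under a fixed distribution.

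The present paper gives such a condition for any $P$ and any countable class with an integrable envelope. Let $W_n$ be the expected volume of the set of vectors $(g(x_1),\dots,g(x_n))$, where the $x_i$ are independent with law $P$ and $g$ runs through the closed symmetric convex hull of $F$. Put

$$\rho_n=(W_{2n}/W_n)^{1/n}.$$

Consider all sequentially unbiased Monte Carlo estimates of $P$, including those obtained by adaptive importance sampling. We prove that each of them can be replaced by a positively weighted sum over $2n$ of its own points, with expected uniform error at most $C\rho_n$. We also prove that one of them cannot be replaced by a sum over $n$ of its points with expected error below $\rho_n/C$. The constant is absolute, and no regularity in $n$ is assumed.

The condition of [1] turns out to be the relation $\rho_n\to0$. The upper bound also yields positive quadrature formulas for $P$ itself. For kernel spaces these attain the bound of [7]. The lower bound concerns the whole family of Monte Carlo estimates. It is not asserted for independent sampling alone, and it is false for the integration of $P$ alone (Section 7).

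Passing to the convex hull and measuring a set by the volume of its extension are ideas of [1]. Sums over coordinate projections were used systematically in [10]. Optimizing a random linear function to saturate many constraints is due to Eldan and Singh [11]. The gamma law in Section 4 is of the kind familiar in stochastic geometry [12]. Section 5 combines volume sampling (see [13]) with the volume lower bound of discrepancy theory (see [5]).

## 1. Mean volume

Let $(X,P)$ be a probability space and $F$ a countable class of measurable functions. We assume throughout that the envelope $H(x)=\sup_{f\in F}|f(x)|$ is everywhere finite and is $P$-integrable. We write

$$\nu f=\int f\,d\nu,\qquad \|\nu\|=\sup_{f\in F}|\nu f|.$$

For a nonnegative measure $\nu$ with finite support, put

$$e_n(\nu)=\inf_w\|\nu-w\|. \tag{1}$$

Here $w$ runs through the nonnegative measures that have the same total mass as $\nu$ and are concentrated on at most $n$ points of its support.

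DEFINITION. A random measure $\mu=\sum_{i=1}^l a_i\delta_{x_i}$, with $a_i\geq0$, is a *sampling estimate* of $P$ if there are nonrandom nonnegative measures $Q_1,\dots,Q_l$ with sum $P$ such that

$$\mathbf E\,[\,a_i\varphi(x_i)\mid (x_j,a_j),\ j<i\,]=Q_i\varphi \tag{2}$$

for every $i$ and every measurable $\varphi\geq0$.

The empirical measure $P_l$ of an independent sample is a sampling estimate. So are the estimates given by stratified sampling. So is the estimate in which $x_i$ is drawn with a positive density $p_i$ depending on the preceding points, and $a_i=1/(lp_i(x_i))$. If $P$ has finite support, then $P$ itself is a sampling estimate. We study the quantity

$$\kappa_n=\sup_\mu\mathbf E\,e_n(\mu),$$

where the supremum is over all sampling estimates of $P$, of any length.

Let $\Phi$ be the pointwise closure of the convex hull of $F\cup(-F)$. It is convex, symmetric, and compact in the topology of pointwise convergence. For finitely supported signed measures, $\|\nu\|=\sup_{g\in\Phi}|\nu g|$.

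For a compact convex set of functions $K$ and for $x=(x_1,\dots,x_k)$, let

$$K(x)=\{(g(x_1),\dots,g(x_k)):g\in K\}\subset\mathbb R^k.$$

We denote volume by $V$, with the convention that a zero-dimensional set has volume one. The *mean volumes* of $K$ with respect to a finite measure $\nu$ are

$$W_k(K,\nu)=\int V(K(x))\,d\nu^k(x),\qquad W_0=1.$$

The integrands below are measurable. Indeed, $x\mapsto\Phi(x)$ is measurable for the Hausdorff metric, and the volumes of projections and central sections are upper semicontinuous in that metric.

Put

$$W_k=W_k(\Phi,P)\leq(2PH)^k,\qquad \rho_n=(W_{2n}/W_n)^{1/n},$$

with $\rho_n=0$ if $W_n=0$.

**Lemma 1.** *The sequence $W_k(K,\nu)^{1/k}$, $k\geq1$, does not increase.*

PROOF. The number $W_k(K,\nu)$ is the measure of the set

$$E_k=\{((x_i,z_i))_{i\leq k}:z\in K(x)\}\subset(X\times\mathbb R)^k.$$

Omitting any one factor maps $E_{k+1}$ into $E_k$. The Loomis–Whitney inequality for product measures [14] therefore gives $W_{k+1}(K,\nu)^k\leq W_k(K,\nu)^{k+1}$.

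**Lemma 2.** *For a sampling estimate $\mu$, distinct indices $i_1,\dots,i_k$, and measurable $\psi\geq0$,*

$$\mathbf E\,a_{i_1}\cdots a_{i_k}\psi(x_{i_1},\dots,x_{i_k})=\int\psi\,dQ_{i_1}\cdots dQ_{i_k}. \tag{3}$$

*Consequently, $\mathbf E\,W_k(K,\mu)\leq W_k(K,P)$ for nonrandom $K$.*

PROOF. By a monotone class argument, (2) remains true when $\varphi$ also depends on the past. Apply it to the largest of the indices, then to the next largest, and so on. This gives (3).

In the sum defining $W_k(K,\mu)$, the terms with a repeated index vanish, because $K(x)$ then lies in a hyperplane. Summing (3) over the other terms proves the second assertion.

**Theorem.** *There is an absolute constant $C$ such that, for every $P$, every countable class $F$ with a finite integrable envelope, and every $n\geq1$,*

$$C^{-1}\kappa_{2n}\leq\rho_n\leq C\kappa_n. \tag{4}$$

*More precisely, the following two statements hold.*

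*(a) There is a sampling estimate $\mu$ of length $2n$ with this property: with probability at least $1/4$, every signed measure $w$ concentrated on at most $n$ of its points satisfies $\|\mu-w\|\geq\rho_n/5000$.*

*(b) Every sampling estimate $\mu$ satisfies $\mathbf E\,[e_{2n}(\mu)^n]\leq(C\rho_n)^n$.*

Inequality (4) follows from (a), (b) and Jensen's inequality. Sections 2–4 contain the lemmas needed for the proof.

## 2. Projections and sections

By a *body* we mean a compact convex set symmetric about the origin; its interior may be empty. For a body $B\subset\mathbb R^d$ and a set $J$ of coordinates, $B_J$ denotes the projection of $B$ onto these coordinates. We write $B^J$ for the section $\{b\in B:b_J=0\}$, regarded as a set in the remaining coordinates.

We use two classical theorems (see [15, Chapter 7]). Let $B\subset\mathbb R^d$ be a body with nonempty interior, $B^\circ$ its polar, and $\omega_d$ the volume of the Euclidean unit ball.

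*Santaló's inequality:* $V(B)V(B^\circ)\leq\omega_d^2\leq(18/d)^d$.

*Milman's theorem:* there is a centred ellipsoid $\mathcal E$ such that each of $B$ and $\mathcal E$ is covered by at most $C_*^d$ translates of the other. The constant $C_*\geq1$ is absolute.

The first of the following two lemmas is standard.

**Lemma 3.** *For every body $B\subset\mathbb R^d$,*

$$2^{-d}V(B_J)V(B^J)\leq V(B)\leq V(B_J)V(B^J). \tag{5}$$

PROOF. The fibre of $2B=B+B$ over any point of $B_J$ contains a translate of $B^J$. This gives the left inequality.

If $D$ is a fibre of $B$, then $(D-D)/2\subset B^J$. Hence $V(D)\leq V(B^J)$ by the Brunn–Minkowski inequality. This gives the right inequality.

**Lemma 4.** *Let $B\subset\mathbb R^{m+s}$ be a body, where $m>s\geq1$. Let $M$ consist of the first $m$ coordinates and $J$ of the last $s$. Then*

$$V(B_M)\leq C_0^m\sum_{I\subset M,\ |I|=s}V(B_I)\,V\big((B^J)_{M\setminus I}\big),\qquad C_0=C_*^8. \tag{6}$$

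PROOF. We may assume that $B$ has nonempty interior. Otherwise we add a cube and let its side decrease to zero; all the sets in (6) then decrease to the required ones.

Write $I'=M\setminus I$. The right inequality of (5), applied to $B_{I'\cup J}$, gives

$$V(B_{I'\cup J})\leq V(B_J)\,V((B^J)_{I'}).$$

It therefore suffices to show that

$$V(B_M)V(B_J)\leq C_0^m\sum_I V(B_I)V(B_{I'\cup J}). \tag{7}$$

Replacing $B$ by Milman's ellipsoid changes each volume in (7) by a factor of at most $C_*^{m+s}\leq C_*^{2m}$. So it remains to prove (7), with constant one, for an ellipsoid

$$\mathcal E=\{(\langle v_i,t\rangle)_{i\leq m+s}:|t|\leq1\},$$

where the vectors $v_i$ are linearly independent.

Let $[v_S]$ be the volume of the parallelepiped spanned by the $v_i$, $i\in S$. Then $V(\mathcal E_S)=\omega_{|S|}[v_S]$, and the factor $\omega_m\omega_s$ cancels from both sides of (7).

In the span of the $v_i$, $i\in M$, choose a subspace $U_1$ of dimension $m-s$ orthogonal to all $v_j$, $j\in J$. Let $U_2$ be its orthogonal complement in that span, and let $\Pi_1,\Pi_2$ be the orthogonal projections onto $U_1,U_2$. Laplace's expansion of the determinant, in an orthonormal basis adapted to $U_1\oplus U_2$, gives

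$$[v_M]\leq\sum_I[\Pi_2v_I]\,[\Pi_1v_{I'}].$$

Orthogonal projections do not increase volumes. Thus $[\Pi_2v_I]\leq[v_I]$. Also, since $U_1$ is orthogonal to the $v_j$, $j\in J$, we have $[\Pi_1v_{I'}]\,[v_J]\leq[v_{I'\cup J}]$. The lemma follows.

## 3. Extension of a set

Adding a segment of length $r$ parallel to a coordinate axis increases the volume of a compact convex set by $r$ times the volume of its projection along that axis. By induction, for a compact convex set $B\subset\mathbb R^d$ and $r_j\geq0$,

$$V\Big(B+\prod_{j=1}^d[0,r_j]\Big)=\sum_{S\subset\{1,\dots,d\}}V(B_{S^c})\prod_{j\in S}r_j. \tag{18*}$$

We refer to this identity as the *extension formula*. The next lemma uses it to bound the mean volumes of the part of a class that lies in a ball of $L_1(\nu)$. The bound involves only ratios of mean volumes of the whole class.

In this section and the next, $\nu$ is a measure with positive masses on a nonempty finite set $X_0$. We omit $\nu$ from the notation for mean volumes.

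**Lemma 5.** *Let $K\subset\mathbb R^{X_0}$ be a body, let $0<\delta\leq R$, and let $L=\{g\in K:\nu|g|\leq R\}$. Then, for $k,s\geq1$,*

$$W_s(K)\,W_k(L)\leq 2\Big(\frac{30R}{\delta}\Big)^s\,2^{k+s}\sum_{j=0}^s\binom sj\delta^jW_{k+s-j}(K). \tag{8}$$

PROOF. We may assume that $W_k(L)>0$. Equip the set

$$\mathcal Z=\{(x,z):x\in X_0^k,\ z\in L(x)\}$$

with the product of $\nu^k$ and Lebesgue measure. Its total measure is $W_k(L)$.

For $(x,z)\in\mathcal Z$, let $g_{x,z}$ be the element of $L$ of least Euclidean norm that takes the values $z$ at the points $x$. It depends measurably on $z$. Let $\bar g$ be the average of $|g_{x,z}|$ over $\mathcal Z$, so that $\nu\bar g\leq R$. Define

$$r=\frac{\delta}{2R}\,\bar g+b,$$

choosing the constant $b>0$ so that $\nu r=\delta$.

Fix $y=(y_1,\dots,y_s)\in X_0^s$. The average over $\mathcal Z$ of

$$\sum_{j=1}^s\frac{|g_{x,z}(y_j)|}{r(y_j)}$$

is at most $2sR/\delta$. Hence, on at least half of $\mathcal Z$, the integer vector $(\lfloor g_{x,z}(y_j)/r(y_j)\rfloor)_j$ has $\ell_1$ norm at most $5sR/\delta$.

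The unit cubes centred at such integer vectors have disjoint interiors and lie in the $\ell_1$ ball of radius $11sR/(2\delta)$. Their number is therefore at most

$$(11sR/\delta)^s/s!\leq(30R/\delta)^s.$$

It follows that some translate $D$ of the box $D_0=\prod_j[0,r(y_j)]$ has the following property. The compact convex set $L_D=\{g\in L:g(y)\in D\}$, where $g(y)=(g(y_j))_j$, satisfies

$$W_k(L_D)\geq\tfrac12(30R/\delta)^{-s}W_k(L). \tag{9}$$

Let $t$ be the upper corner of $D$. For $x\in X_0^k$, consider the extension

$$B=(2K)(y,x)+D_0\times\{0\}\subset\mathbb R^{s+k}.$$

If $f\in K$ and $g\in L_D$, then $f+g\in2K$ and $t-g(y)\in D_0$. Thus

$$\big(f(y)+t,\ f(x)+g(x)\big)\in B.$$

So over every point of $K(y)+t$, the fibre of $B$ contains a translate of $L_D(x)$. By Fubini's theorem and the extension formula,

$$V(K(y))\,V(L_D(x))\leq V(B)\leq2^{k+s}\sum_{S\subset\{1,\dots,s\}}V\big(K(y_{S^c},x)\big)\prod_{j\in S}r(y_j).$$

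Integrate in $x$ and use (9). Then integrate in $y$, noting that $r$ does not depend on $y$ and that $\nu r=\delta$. This gives (8).

## 4. Auxiliary lemma

The weights will be found by solving one linear program with random costs.

**Lemma 6.** *Let $K\subset\mathbb R^{X_0}$ be a body, let $\varepsilon>0$ and $n\geq0$, and let $L=\{g\in K:\nu|g|\leq2\varepsilon\}$. Suppose that*

$$W_k(L)\leq(\varepsilon/25)^k\quad\text{for all }k>n.$$

*Then there is a nonnegative measure $w$ on $X_0$, with at most $n$ atoms, such that $|\nu g-wg|\leq\varepsilon$ for all $g\in K$.*

PROOF. If $K=\{0\}$, take $w=0$. Otherwise replace $K$ by a symmetric polytope lying between $K$ and $1.1K$. The new set $L$ lies in $1.1$ times the old one, so now $W_k(L)\leq(1.1\varepsilon/25)^k$ for $k>n$.

Identify $X_0$ with $\{1,\dots,N\}$, and represent a function $g$ by the vector with coordinates $g_i=\nu(\{i\})g(i)$. In these coordinates $\nu|g|=\|g\|_1$, and the original mean volumes are

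$$W_k(L)=k!\sum_{|I|=k}V(L_I).$$

We need a point with at most $n$ nonzero coordinates in the polyhedron

$$\Omega=\{u\in\mathbb R_+^N:\ \langle u,g\rangle\geq\langle\mathbf 1,g\rangle-\varepsilon\ \text{ for every vertex }g\text{ of }K\}.$$

Given such a point, we set $w(\{i\})=u_i\nu(\{i\})$. The symmetry of $K$ then gives the two-sided inequality.

*1. A subdivision of the cost vectors.* The polyhedron $\Omega$ contains a neighbourhood of $\mathbf 1$ and contains no line. For each $c\in\mathbb R_+^N$, the function $\langle c,u\rangle$ attains its minimum over $\Omega$ at a vertex $u$. Then $c$ lies in the cone generated by the inward normals of the constraints that are equalities at $u$.

These cones are pointed and $N$-dimensional, and they have disjoint interiors. Subdivide each of them into simplicial cones, using only its generators. We obtain finitely many cones $\Gamma$, with disjoint interiors, that cover $\mathbb R_+^N$.

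Each $\Gamma$ belongs to a vertex $u$ of $\Omega$. For some set $I$ of size $k$, it is generated by the coordinate vectors with indices outside $I$ and by $k$ vertices $g^1,\dots,g^k$ of $K$. We call $k$ the *order* of $\Gamma$. By construction,

$$u_i=0\quad(i\notin I),\qquad \langle\mathbf 1,g^j\rangle=\varepsilon+\langle u,g^j\rangle\quad(j\leq k). \tag{10}$$

It suffices to show that some cone has order at most $n$. Let $c$ have independent exponential coordinates with mean one. We shall bound the probability that $c$ lies in a cone of order $k\geq1$.

*2. The conditional distribution in one cone.* Fix a cone $\Gamma$ of order $k$ with $\mathbf P\{c\in\Gamma\}>0$. The restrictions of $g^1,\dots,g^k$ to $I$ form a basis of $\mathbb R^I$. Thus each $z\in\mathbb R^I$ is the restriction of a unique vector

$$g(z)=\sum_j\lambda_j(z)g^j.$$

Let $T$ be the cone of all $z\geq0$ for which every $\lambda_j(z)\geq0$, and put

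$$S(z)=\sum_{i=1}^N\max(g_i(z),0).$$

A nonnegative vector $c$ belongs to $\Gamma$ exactly when $c_I\in T$ and $c_i\geq g_i(c_I)$ for all $i\notin I$. Integrating out the coordinates outside $I$, we find that, given $c\in\Gamma$, the vector $c_I$ has density proportional to $e^{-S(z)}$ on $T$.

The function $S$ is positively homogeneous, and $S(z)\geq\|z\|_1$ on $T$. Hence the volume of $\{z\in T:S(z)\leq t\}$ is a finite constant times $t^k$. It follows that $S(c_I)$ has, conditionally, the gamma distribution with mean $k$. By Markov's inequality,

$$\mathbf P\{c\in\Gamma\}\leq2\,\mathbf P\{c\in\Gamma,\ S(c_I)\leq2k\}. \tag{11}$$

*3. Comparison with volume.* For $z\in T$, the relations (10) give

$$S(z)\geq\langle\mathbf 1,g(z)\rangle=\varepsilon\sum_j\lambda_j(z)+\sum_{i\in I}u_iz_i\geq\varepsilon\sum_j\lambda_j(z)\geq0.$$

Consequently $g(z)\in(S(z)/\varepsilon)K$ and $\|g(z)\|_1\leq2S(z)$. If $S(z)\leq2k$, then $g(z)\in(2k/\varepsilon)L$, and so $z\in(2k/\varepsilon)L_I$.

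The events $\{c\in\Gamma\}$ are disjoint up to null sets, and the unconditional density of each $c_I$ is at most one. Summing (11) over the cones of order $k>n$, we obtain

$$\mathbf P\{c\text{ lies in a cone of order }k\}\leq2\Big(\frac{2k}{\varepsilon}\Big)^k\sum_{|I|=k}V(L_I)\leq2\Big(\frac{2e}{\varepsilon}\Big)^kW_k(L)\leq2\cdot4^{-k}.$$

The sum of these bounds over $k>n$ is at most $2/3$. Therefore a cone of order at most $n$ exists, and the lemma is proved.

## 5. Necessary and sufficient conditions (proof of necessity)

We prove statement (a) of the theorem. We may assume that $\rho_n>0$. Put $m=2n$ and $\eta=1/(10m)$.

For $0\leq i\leq m$, define

$$q_i(x_1,\dots,x_i)=\frac1{W_m}\int V(\Phi(x_1,\dots,x_m))\,dP(x_{i+1})\cdots dP(x_m).$$

In particular, $q_0=1$. Draw $x_1,\dots,x_m$ successively, giving $x_i$ the conditional density

$$p_i=(1-\eta)\,q_i/q_{i-1}+\eta$$

with respect to $P$. If $q_{i-1}=0$, take $p_i=1$.

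Put $\theta_i=1/p_i(x_i)$. Let $\xi_1,\dots,\xi_m$ be uniform on $[0,2]$, independent of each other and of the points. Then

$$\mu=\frac1m\sum_{i=1}^m\xi_i\theta_i\delta_{x_i}$$

is a sampling estimate, with $Q_i=P/m$.

Consider the random body

$$B=\{(\theta_1g(x_1),\dots,\theta_mg(x_m)):g\in\Phi\}.$$

We have $V(B)=\Lambda W_m$, where $\Lambda=q_m\prod_i\theta_i$. The sample has density $\prod_ip_i$, so $\mathbf E\Lambda=1$.

Almost surely, $q_m>0$ implies that all the $q_i$ are positive, and then $q_m=\prod_i(q_i/q_{i-1})$. Hence $\Lambda\leq(1-\eta)^{-m}\leq10/9$. Together with $\mathbf E\Lambda=1$, this gives

$$\mathbf P\{\Lambda\geq1/2\}\geq9/11.$$

By (3), $\mathbf E\,V(B_I)=W_n$ for every set $I$ of size $n$. There are at most $4^n$ such sets. So, with probability at least $3/4$,

$$\sum_{|I|=n}V(B_I)\leq4^{n+1}W_n.$$

The two events hold together with probability greater than $1/2$. Fix a sample for which they do. Its points are distinct, since $V(B)>0$. By (5), for every $I$ of size $n$,

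$$V(B^I)\geq\frac{V(B)}{V(B_I)}\geq\frac{W_{2n}}{8\cdot4^nW_n}\geq\Big(\frac{\rho_n}{32}\Big)^n. \tag{12}$$

Suppose that a signed measure $w$, concentrated on the points $x_i$, $i\in I$, satisfies $\|\mu-w\|\leq\varepsilon$. Apply this inequality to the functions $g\in\Phi$ that vanish at these points. We obtain

$$\Big|\sum_{i\notin I}\xi_ib_i\Big|\leq m\varepsilon\quad\text{for all }b\in B^I,$$

that is, $\xi_{I^c}\in m\varepsilon(B^I)^\circ$.

The density of $\xi_{I^c}$ is at most $2^{-n}$. By Santaló's inequality and (12), the conditional probability that such a $w$ exists for at least one $I$ does not exceed

$$4^n\,2^{-n}(2n\varepsilon)^n\Big(\frac{18}{n}\Big)^n\Big(\frac{32}{\rho_n}\Big)^n=\Big(\frac{2304\,\varepsilon}{\rho_n}\Big)^n.$$

For $\varepsilon=\rho_n/5000$ this is less than $1/2$. Statement (a) is proved.

## 6. Necessary and sufficient conditions (proof of sufficiency)

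We first show that it is enough to control the volume of a section of codimension $n$.

**Lemma 7.** *Let $\nu$ be a measure with positive masses on a finite set $X_0$, and let $K\subset\mathbb R^{X_0}\times\mathbb R^n$ be a body, $n\geq1$. Let $K'$ be its projection onto $\mathbb R^{X_0}$, and let $K''=\{g:(g,0)\in K\}$. Suppose that $\tau>0$ and*

$$W_n(K'',\nu)\leq\tau^n.$$

*Then there is a nonnegative measure $w$ on $X_0$, with at most $2n$ atoms and the same total mass as $\nu$, such that*

$$|\nu g-wg|\leq C_1\tau\quad\text{for all }g\in K'.$$

*The constant $C_1$ is absolute.*

PROOF. To preserve the mass, we adjoin the constant functions. Put $s=n+1$, and for $h>0$ consider the body

$$\{(g+t\mathbf 1,\,a,\,t):(g,a)\in K,\ |t|\leq h\}\subset\mathbb R^{X_0}\times\mathbb R^s.$$

Its projection onto the first factor is $G=K'+[-h,h]\mathbf 1$. Its section by that factor is again $K''$.

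Let $m\geq2n+1$. Evaluate the function coordinate at $m$ points, keep the last $s$ coordinates, and apply Lemma 4. Integration over the points gives

$$W_m(G)\leq C_0^m\binom msW_s(G)\,W_{m-s}(K'').$$

Since $m-s\geq n$, Lemma 1 gives $W_{m-s}(K'')\leq\tau^{m-s}$. Moreover, $m\leq3(m-s)$. Thus, with $\delta=(2C_0)^3\tau$,

$$W_m(G)\leq\delta^{m-s}W_s(G)\qquad(m\geq2n+1). \tag{13}$$

Put $T_0=10^{11}$ and $\varepsilon=T_0\delta$, and let $L=\{g\in G:\nu|g|\leq2\varepsilon\}$. Fix $k\geq2n+1$.

If $W_s(G)=0$, then $W_k(L)=0$ by (13). Otherwise apply Lemma 5 to $G$ with $R=2\varepsilon$. Each index $k+s-j$ in (8) is at least $2n+1$, so (13) applies to every term. After division by $W_s(G)$ we obtain

$$W_k(L)\leq2(240T_0)^s(2\delta)^k.$$

Since $s\leq2k/3$, it follows that

$$W_k(L)\leq\big(4\cdot240^{2/3}\,T_0^{-1/3}\,\varepsilon\big)^k\leq(\varepsilon/25)^k.$$

Lemma 6 now provides a nonnegative measure $w_h$, with at most $2n$ atoms, whose error on $G$ is at most $\varepsilon$. As $h\mathbf 1\in G$, the masses of $w_h$ and $\nu$ differ by at most $\varepsilon/h$.

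The number $\varepsilon$ does not depend on $h$. Let $h\to\infty$ and pass to a convergent subsequence of the $w_h$. The limit has the required properties, with $C_1=T_0(2C_0)^3$. The lemma is proved.

PROOF OF STATEMENT (b). Suppose first that $W_n>0$. For $y\in X^n$, put

$$\Phi^y=\{g\in\Phi:g(y_1)=\dots=g(y_n)=0\}.$$

By the left inequality of (5), for $x\in X^n$,

$$V(\Phi(y))\,V(\Phi^y(x))\leq4^nV(\Phi(y,x)).$$

Integrating in $x$ and $y$, we find

$$\int\frac{V(\Phi(y))}{W_n}\,W_n(\Phi^y,P)\,dP^n(y)\leq(4\rho_n)^n.$$

The first factor under the integral is a probability density. Hence we can fix a nonrandom $y$ such that

$$W_n(\Phi^y,P)\leq(4\rho_n)^n. \tag{19*}$$

Now let $\mu$ be a sampling estimate. For each nonzero realization, with support $X_0$, apply Lemma 7 to

$$K=\{(g|_{X_0},\,g(y_1),\dots,g(y_n)):g\in\Phi\}.$$

Letting $\tau$ decrease to $W_n(\Phi^y,\mu)^{1/n}$, we get

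$$e_{2n}(\mu)^n\leq C_1^n\,W_n(\Phi^y,\mu).$$

This is also true, trivially, when $\mu=0$. The points $y_j$ enter only the estimate; all the atoms of the approximating measure belong to $X_0$.

By Lemma 2 and the choice of $y$,

$$\mathbf E\,[e_{2n}(\mu)^n]\leq(4C_1\rho_n)^n.$$

If $W_n=0$, then $W_n(\Phi,\mu)=0$ almost surely, by Lemma 2. Lemma 7 with $K=\Phi|_{X_0}\times\{0\}$ then gives $e_{2n}(\mu)=0$ almost surely. The theorem is proved.

## 7. Corollaries

The standing assumptions on $F$ remain in force, and $C$ denotes an absolute constant. Put $v_n=W_n^{1/n}$. By Lemma 1,

$$v_{2n}^2=v_n\rho_n,\qquad \rho_n\leq v_{2n}\leq v_n. \tag{14}$$

**Corollary 1.** *Let $(r_n)$ be a positive nonincreasing sequence with $\sup_n r_n/r_{2n}<\infty$. For $\kappa_n=O(r_n)$ it is necessary and sufficient that $\rho_n=O(r_n)$. For any $\alpha>0$, in order that $\kappa_n=O(n^{-\alpha})$, it is necessary and sufficient that $W_n^{1/n}=O(n^{-\alpha})$.*

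PROOF. The first assertion follows from (4) and the monotonicity of $\kappa_n$.

By (14), $v_n=O(n^{-\alpha})$ implies $\rho_n=O(n^{-\alpha})$. Conversely, let $\rho_n\leq An^{-\alpha}$, and put $b_j=2^{j\alpha}v_{2^j}$. Then (14) gives $b_{j+1}^2\leq4^\alpha Ab_j$. Hence $b_j\leq\max(b_0,4^\alpha A)$ for all $j$. Since $v_n$ does not increase, $v_n=O(n^{-\alpha})$.

The next corollary identifies the condition of [1] as the qualitative case of the theorem.

**Corollary 2.** *Let $|f|\leq1$ for all $f\in F$. Then the following are equivalent: $\|P_l-P\|\to0$ in probability; $\rho_n\to0$; $\kappa_n\to0$.*

PROOF. The last two conditions are equivalent by (4). By (14), they are also equivalent to $v=0$, where $v=\lim v_n$.

For an independent sample and $\varepsilon>0$, put

$$Z=\varepsilon^{-l}\,V\big(\Phi(x_1,\dots,x_l)+[0,\varepsilon]^l\big).$$

Apply Corollary 1 of [1] to the rational convex combinations of $F\cup(-F)$. It states that uniform convergence holds exactly when $\mathbf E\log Z=o(l)$ for every $\varepsilon>0$.

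By the extension formula,

$$\mathbf EZ=\sum_{k=0}^l\binom lk\varepsilon^{-k}W_k,\qquad\text{so that}\qquad \frac1l\log\mathbf EZ\to\log\Big(1+\frac v\varepsilon\Big).$$

It remains to compare $\log\mathbf EZ$ with $\mathbf E\log Z$. Let $Z_i$ be defined as $Z$, with $x_i$ omitted. Comparing lengths of fibres gives $1\leq Z/Z_i\leq1+2/\varepsilon$. The Loomis–Whitney inequality gives $Z^{l-1}\leq\prod_iZ_i$.

Put $b=\log(1+2/\varepsilon)$, $\zeta=b^{-1}\log Z$ and $\zeta_i=b^{-1}\log Z_i$. Then $\zeta\geq0$, the variable $\zeta_i$ does not depend on $x_i$, and

$$0\leq\zeta-\zeta_i\leq1,\qquad \sum_i(\zeta-\zeta_i)\leq\zeta.$$

For such functions of independent variables, $\log\mathbf Ee^{\lambda\zeta}\leq(e^\lambda-1)\mathbf E\zeta$ for every $\lambda\geq0$, by [16]. Taking $\lambda=b$ and using Jensen's inequality, we obtain

$$\mathbf E\log Z\leq\log\mathbf EZ\leq\frac{2}{\varepsilon b}\,\mathbf E\log Z.$$

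Thus uniform convergence is equivalent to $v=0$.

We turn to the approximation of $P$ itself. Let $e_n(P)$ now denote the infimum of $\|P-w\|$ over all probability measures $w$ with at most $n$ atoms in $X$. For every $l$,

$$e_n(P)\leq\mathbf E\|P-P_l\|+\mathbf E\,e_n(P_l), \tag{15}$$

where $e_n(P_l)$ is defined by (1).

**Corollary 3.** *Suppose that $\mathbf E\|P_l-P\|\to0$. Then*

$$e_{2n}(P)\leq C\rho_n.$$

*If the weights are required to be nonnegative but their sum is not prescribed, then the infimum of the error over formulas with fewer than $n$ points is at most $25\,W_n^{1/n}$.*

PROOF. The first assertion follows from (15) and the theorem.

For the second, Lemmas 1 and 6 approximate $P_l$, using at most $n-1$ points, to within any number greater than $25\,W_n(\Phi,P_l)^{1/n}$. By Lemma 2 and Jensen's inequality, the expectation of this quantity is at most $25\,W_n^{1/n}$. Now let $l\to\infty$.

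**Corollary 4.** *Suppose that the convex hull of $F\cup(-F)$ is covered by at most $e^n$ brackets $\{g:u\leq g\leq u'\}$, where $u,u'$ are integrable and $P(u'-u)\leq\varepsilon$. Then $e_{2n}(P)\leq C\varepsilon$.*

PROOF. The brackets are closed and finite in number, so they also cover $\Phi$. The expected volume of the set of values of one bracket at $n$ independent points is at most $\varepsilon^n$. Hence $W_n\leq(e\varepsilon)^n$, and $\rho_n\leq e\varepsilon$ by (14).

The law of large numbers for the endpoints of the brackets gives $\limsup_l\mathbf E\|P_l-P\|\leq\varepsilon$. Apply (15) and the theorem.

**Corollary 5.** *Let $\mathcal H$ be a separable Hilbert space of measurable functions with reproducing kernel $k$, and suppose that $\int k(x,x)\,dP<\infty$. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of the quadratic form $f\mapsto Pf^2$ on $\mathcal H$. Then, for the unit ball of $\mathcal H$,*

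$$e_{2n}(P)^2\leq\frac Cn\sum_{j>n}\lambda_j. \tag{16}$$

PROOF. Take for $F$ a countable dense subset of the unit ball. Then $\Phi$ is the unit ball, and

$$\mathbf E\|P_l-P\|^2\leq l^{-1}\int k(x,x)\,dP\to0.$$

Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors for the first $n$ eigenvalues; if $\dim\mathcal H<n$, complete the list with zeros. Let $\Phi_0$ and $k_0$ be the unit ball and the kernel of their orthogonal complement. Then $\int k_0(x,x)\,dP=\sum_{j>n}\lambda_j$.

By Hadamard's inequality,

$$V(\Phi_0(x))=\omega_n\sqrt{\det\big(k_0(x_i,x_j)\big)}\leq\omega_n\prod_{i=1}^n\sqrt{k_0(x_i,x_i)}.$$

Integrating and using the Cauchy–Schwarz inequality, we get

$$W_n(\Phi_0,P)^{2/n}\leq\frac{18}{n}\sum_{j>n}\lambda_j.$$

Apply Lemma 7 to $\nu=P_l$, taking the numbers $\langle g,\phi_j\rangle$, $j\leq n$, as the additional coordinates. With Lemma 2 and Jensen's inequality, this gives

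$$\mathbf E\,e_{2n}(P_l)\leq C_1W_n(\Phi_0,P)^{1/n}.$$

Now (16) follows from (15).

For weights of arbitrary sign, and a constant multiple of $n$ points, a bound of the form (16) follows from [7]. The bound of [8] for positive weights has the tail sum of the eigenvalues without the factor $1/n$. Thus, if $\lambda_j=O(j^{-2\alpha})$ with $\alpha>1/2$, Corollary 5 improves that guarantee on the error from $O(n^{1/2-\alpha})$ to $O(n^{-\alpha})$.

Finally, we explain why the lower bound in (4) cannot be stated for $e_n(P)$. Start with any class on a space $(X,P')$. Adjoin a point $x_0$, define $f(x_0)=P'f$ for every $f\in F$, and put $P=(P'+\delta_{x_0})/2$. The single point $x_0$ then integrates the whole class exactly, so $e_1(P)=0$. On the other hand, the mean volume $W_n$ for $P$ is at least $2^{-n}$ times that for $P'$. If $v_n$ has a positive limit for $P'$, then by (14) so does $\rho_n$ for $P$.
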